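# Lattice Approximation of Planar Gaussian Fields with Discontinuities: A Proof by Point Masses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We give a short proof of Pinheiro's lattice approximation theorem. The theorem concerns the planar Gaussian field with covariance $(-\Delta+a^2)^{-2}$, $a>0$, conditioned to vanish outside the unit square and along a curve, where the conditioning is by orthogonal projection. The lattice fields vanishing on an $\epsilon$-neighborhood of the curve converge to it in mean square, as first the spacing and then $\epsilon$ tend to zero. Working with point masses, we obtain the first limit from one Cauchy–Schwarz estimate. No boundary regularity of the neighborhood has to be established, and the curve may be any compact subset of the open square. We also give a short proof that maximal contrast detects a Jordan curve separating two independent free fields, provided that the kernel is nonzero at the origin and competitors use no bond across the curve.

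## 1 Introduction

A digital image with an edge can be modeled by a lattice Gaussian field whose dependence is broken along a curve. For the model to be meaningful at all resolutions, the lattice fields should converge to a field on the continuum. This work is about how little is needed to prove that convergence.

Lattice approximation with Dirichlet conditions was developed for the covariance $(-\Delta+a^2)^{-1}$ by Guerra, Rosen and Simon [3]; see also [8]. Their theory applies to *regular* regions. For such a region, every distribution of finite norm supported in the complement is a limit of test functions supported there.

Pinheiro [6] adapted the theory to $(-\Delta+a^2)^{-2}$ and observed that a square with a slit is not regular. His main approximation result, [6, Theorem 5.1], thickens the slit, refines the lattice, and then shrinks the thickening. The proof first establishes $L^p$ convergence of symbols and of discrete Fourier transforms. It then identifies weak limits of lattice projections through the locality of the discrete Laplacian. It also needs the regularity of the square minus the thickened slit, for which an argument is sketched. We know of no other proof of this theorem.

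Related work concerns the massless field, known as the membrane model. Müller and Schweiger [5] obtain convergence of its Green's function on squares and cubes from a discrete energy estimate and a compact Sobolev embedding. Cipriani, Dan and Hazra [1] use their results to derive the scaling limit in dimensions two and three. These statements do not cover slits.

Our main result, Theorem 5.1, is Pinheiro's theorem with the same fields, coupling and mode of convergence, for an arbitrary compact set in place of the smooth curve. The simplification comes from describing the intermediate limit differently. It is the field conditioned on its *point values* over the thickened slit and the exterior of the square. Regularity would identify it with a Dirichlet field, but the second limit does not need that identification. The regularity of the thickened region, the $L^p$ estimates, the weak limits and the locality argument all drop out. One elementary inequality, Lemma 3.1(iii), takes their place.

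Several ingredients are borrowed. The coupling and the bounds on its symbol come from [3, 8, 6]. Lemma 3.1(iii) compares an aliased spectral density with a finite-difference one, a comparison studied in detail by Guinness [4]. Its use in Lemma 4.1 follows the familiar pattern of stability plus consistency, and is related to prediction with a misspecified covariance [2, 9]. Lemma 5.1 is an elementary fact about germ fields, whose relation to point values is studied by Pitt and Robeva [7]. We prove it by the dilation argument used for convex regions in [8, 6]. Our contribution is to combine these ingredients so that regularity is bypassed. No result of the cited works is assumed.

The second result of [6], on boundary detection, needs only the easy parts of Lemma 3.1. We prove it as Theorem 6.1, for independent free fields on the two sides of the curve. Two necessary hypotheses, absent from the original statement, are made explicit there.

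**Notation**

- $L_h=h\mathbb Z^2$ - the lattice of spacing $h$, with $0<h\le1$
- $Q_h=[-\pi/h,\pi/h]^2$ - its frequency cell
- $\hat f(k)=(2\pi)^{-1}\int e^{-ik\cdot x}f(x)\,dx$ - the Fourier transform
- $\mu^2(k)=|k|^2+a^2$ - the symbol of $-\Delta+a^2$, with $a>0$ fixed
- $\mu_h^2(k)=h^{-2}(4-2\cos hk_1-2\cos hk_2)+a^2$ - the symbol of $-\Delta_h+a^2$
- $\delta_x$ - the unit mass at $x$
- $C$ - a constant depending only on $a$, which may change from line to line

The proof has three steps. Step 1, in Section 3, compares lattice values with point masses. Step 2, in Section 4, takes $h\downarrow0$. Step 3, in Section 5, takes $\epsilon\downarrow0$. Section 2 defines the fields, Section 6 treats boundary detection and Section 7 records what is left aside. Proofs are in Appendix A, and Appendix B recalls two standard facts.

## 2 The Basic Framework

**Definition 2.1** *Let $\mathcal N^2$ be the Hilbert space of real tempered distributions $f$ on $\mathbb R^2$ whose Fourier transforms are functions with*
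$$\|f\|^2=\int_{\mathbb R^2}|\hat f(k)|^2\mu^{-4}(k)\,dk<\infty .$$
*The free field is the centered Gaussian process $\phi$ indexed by $\mathcal N^2$ with $E[\phi(f)\phi(g)]=\langle f,g\rangle$. Its probability measure is denoted by $\mu_0$.*

Thus $\phi$ is a linear isometry into $L^2(\mu_0)$, and mean-square convergence of the fields is convergence of their indices in $\mathcal N^2$. Since $\mu^{-4}$ is integrable on the plane, every $\delta_x$ belongs to $\mathcal N^2$.

**Definition 2.2** *Let $M_h$ be the operator on $\mathcal N^2$ that multiplies Fourier transforms by*
$$m_h=\frac{\mu^2}{\mu_h^2}\,1_{Q_h}.$$
*The lattice free field is $\phi_h(x)=\phi(M_h\delta_x)$, $x\in L_h$. For $g\in C_0^\infty(\mathbb R^2)$, put*
$$g_h=h^2\sum_{x\in L_h}g(x)\delta_x,\qquad \phi_h(g)=\phi(M_hg_h).$$

The vector $M_h\delta_{nh}$ is exactly the vector $f_{n,h}$ of [6, Section 3], and $\phi_h$ has covariance matrix $h^{-2}(-\Delta_h+a^2)^{-2}$.

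**Definition 2.3** *For a closed set $F\subset\mathbb R^2$, define three orthogonal projections in $\mathcal N^2$:*

(i) *$e_F$, onto the space $\mathcal N^2_F$ of elements supported in $F$;*

(ii) *$v_F$, onto the closed span $\mathcal V_F$ of $\{\delta_x:x\in F\}$;*

(iii) *$e_{F,h}$, onto the closed span of $\{M_h\delta_x:x\in F\cap L_h\}$.*

*The continuum and lattice Dirichlet fields on $U=\mathbb R^2\setminus F$ are*
$$\phi_U(g)=\phi\big((1-e_F)g\big),\qquad \phi_{U,h}(g)=\phi\big((1-e_{F,h})M_hg_h\big). \tag{1}$$

Convergence in $\mathcal N^2$ implies convergence as distributions. Hence $\mathcal N^2_F$ is closed and contains $\mathcal V_F$.

**Note:** The fields (1) are those of [6, Definition 4.2, Lemma 4.2 and the proof of Theorem 4.1]. We keep the factor $h^2$ of [6, Definition 3.6] in all lattice sums, and omit an immaterial factor $1/2$ in the covariance. In [6, Definition 4.1] the continuum field is also described by a second-order boundary problem, which in general gives a different field. Since limits are unique, Theorem 5.1 shows that the projected field is the one to which these lattice fields converge.

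## 3 Lattice Approximation for the Free Field

The following lemma contains all the estimates we need on the lattice.

**Lemma 3.1**

(i) *$\|\delta_x-\delta_y\|^2\le C|x-y|$. Also, $g_h\to g$ in $\mathcal N^2$ as $h\downarrow0$, for every $g\in C_0^\infty(\mathbb R^2)$.*

(ii) *$M_h$ is self-adjoint, $\|M_h\|\le\pi^2/4$, and $M_h\to1$ strongly as $h\downarrow0$.*

(iii) *There is a constant $K=K(a)$ such that $\|\nu\|\le K\|M_h\nu\|$ for every finite linear combination $\nu$ of point masses on $L_h$.*

Parts (i) and (ii) give $M_hg_h\to g$, that is, $\phi_h(g)\to\phi(g)$. Part (iii) holds because $\hat\nu$ is periodic. The frequencies discarded by $M_h$ repeat those it keeps, with summably smaller weights.

## 4 Lattice Approximation for Fields Pinned on a Closed Set

**Lemma 4.1** *If $F$ is the closure of its interior, then $e_{F,h}\to v_F$ strongly as $h\downarrow0$.*

**Note:** This contains the approximation theorem for regular regions, [6, Theorem 4.1]. Test functions supported in $F$ belong to $\mathcal V_F$ by Lemma 3.1(i), and are supported in the closure of the interior of $F$. If they are dense in $\mathcal N^2_F$, then $v_F=e_F$, and approximating each $\delta_x$, $x\in F$, shows that $F$ satisfies the hypothesis. This observation is not used below.

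## 5 Lattice Approximation for Fields with Discontinuities

Let $\Lambda=(0,1)^2$ and let $c\subset\Lambda$ be nonempty and compact. The case considered in [6] is a smooth arc, which we take with its endpoints. For $\epsilon\ge0$, put
$$c_\epsilon=\{x:\operatorname{dist}(x,c)\le\epsilon\},\qquad \Lambda_\epsilon=\Lambda\setminus c_\epsilon,\qquad F_\epsilon=\mathbb R^2\setminus\Lambda_\epsilon .$$
Write $\phi_c=\phi_{\Lambda_0}$ and $\phi_{h,\epsilon}=\phi_{\Lambda_\epsilon,h}$.

Point masses on the sets $F_\epsilon$ recover, in the limit, exactly the distributions supported in $F_0$.

**Lemma 5.1** $\displaystyle\bigcap_{\epsilon>0}\mathcal V_{F_\epsilon}=\mathcal N^2_{F_0}$.

**Theorem 5.1** *Let $c$ be a nonempty compact subset of $(0,1)^2$, and let $g\in C_0^\infty(\mathbb R^2)$. For every $\epsilon>0$, the limit of $\phi_{h,\epsilon}(g)$ as $h\downarrow0$ exists in $L^2(\mu_0)$, and*
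$$\lim_{\epsilon\downarrow0}\ \lim_{h\downarrow0}\ \phi_{h,\epsilon}(g)=\phi_c(g)\qquad\text{in }L^2(\mu_0).$$

**Note:** The spacing need not be dyadic, and the support of $g$ may meet $c$ or $\partial\Lambda$. Several curves, corners and crossings are all allowed. Convergence holds on the whole probability space of the free field, so it persists after conditioning on any smaller $\sigma$-field.

## 6 Boundary Detection between Independent Free Fields

Now let $c\subset\Lambda$ be a Jordan curve, with inside $\Lambda_1$ and outside $\Lambda_2=\Lambda\setminus\overline{\Lambda_1}$. Lattice points on $c$ are assigned to either side by any deterministic rule.

**Definition 6.1** *Let $\phi_{1,h}$ and $\phi_{2,h}$ be independent lattice free fields. The image is $X_h(x)=\phi_{i,h}(x)$ for $x$ on side $i$, and*
$$X_h(g)=h^2\sum_{x\in\Lambda\cap L_h}g(x)X_h(x).$$

**Definition 6.2** *A bond is a pair of points of $\Lambda\cap L_h$ differing by $(2h,0)$ or $(0,2h)$. It is crossing if its ends are on different sides. Given $f\in C_0^\infty(\mathbb R^2)$ and $\gamma>0$, put $r=h^{-1-\gamma}$ and $f_{r,x}=r^2f(r(\cdot-x))$. The average contrast of a nonempty set $B$ of bonds is*
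$$AC_h(B)=\frac1{|B|}\sum_{\{x,y\}\in B}\big(X_h(f_{r,x})-X_h(f_{r,y})\big)^2 .$$

The contrast of a curve is that of the bonds whose ends it separates.

**Theorem 6.1** *Suppose $f(0)\ne0$. For each small $h$, let $B_h$ be a nonempty deterministic set of crossing bonds. Then, as $h\downarrow0$,*
$$P\Big(AC_h(B_h)\le\max_B AC_h(B)\Big)\to0,$$
*where the maximum is over all nonempty sets $B$ of non-crossing bonds.*

**Note:** This is [6, Theorem 6.1] with three points made explicit.

First, the fields on the two sides are restrictions of free fields, as they are treated in [6, Theorem 6.2 and Lemma 6.4]. We claim nothing about detection for fields pinned to zero on $c$.

Second, $f(0)\neq0$ is necessary, since otherwise every contrast vanishes for small $h$.

Third, competitors must avoid the crossing bonds, as is assumed in [6, Lemma 6.3]. Being disjoint from $c$ is not enough. Take $h$ dyadic, and let $c$ be a circle centered at $(1/2,1/2)$ whose squared radius is irrational. It contains no lattice point, so a slightly larger concentric circle separates the same pairs and ties with it.

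## 7 Future Research: Joint Limits and Higher Dimensions

Like the original theorem, Theorem 5.1 is an iterated limit in the plane. Our argument gives no rate, and does not say how fast $\epsilon$ may shrink with $h$. It also depends on point masses having finite norm, which fails in dimension four and above. The extension to all dimensions mentioned in [6] would need a substitute for them.

## Appendix A: Proofs

We use repeatedly that $T_hf_h\to Tf$ whenever $f_h\to f$ and the uniformly bounded operators $T_h$ converge strongly to $T$.

**Proof of Lemma 3.1**

(i) The first claim follows from $|1-e^{it}|^2\le2|t|$ and $\int|k|\mu^{-4}(k)\,dk<\infty$. For the second, $\hat g_h(k)$ is a Riemann sum for $\hat g(k)$. It converges for each $k$ and is bounded uniformly in $k$ and $h$. Since $\mu^{-4}$ is integrable, dominated convergence gives $\|g_h-g\|\to0$.

(ii) The function $m_h$ is real and even, and tends to $1$ pointwise. From $4t^2/\pi^2\le2-2\cos t\le t^2$ for $|t|\le\pi$, we get
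$$1\le m_h\le\pi^2/4\qquad\text{on }Q_h. \tag{A.1}$$
This gives self-adjointness, the norm bound and, by dominated convergence, the strong limit.

(iii) Let $k\in Q_h$ and $n\in\mathbb Z^2\setminus\{0\}$. Then $|k_j+2\pi n_j/h|\ge\pi|n_j|/h$ for $j=1,2$, while $\mu^2(k)\le(2+a^2)\pi^2/h^2$. Hence
$$\mu^2(k+2\pi n/h)\ge\frac{|n|^2}{2+a^2}\,\mu^2(k).$$
Put $K^2=1+(2+a^2)^2\sum_{n\ne0}|n|^{-4}<\infty$. Since $\hat\nu$ has period $2\pi/h$ in each variable,
$$\|\nu\|^2=\int_{Q_h}|\hat\nu(k)|^2\sum_{n\in\mathbb Z^2}\mu^{-4}(k+2\pi n/h)\,dk\le K^2\int_{Q_h}|\hat\nu|^2\mu^{-4}\,dk\le K^2\|M_h\nu\|^2,$$
where the last step uses (A.1). $\square$

**Proof of Lemma 4.1**

Each $x\in F$ is a limit of interior points of $F$, so there are $x_h\in F\cap L_h$ with $x_h\to x$. By Lemma 3.1(i) and (ii),
$$\|\delta_x-e_{F,h}\delta_x\|\le\|\delta_x-M_h\delta_{x_h}\|\to0 .$$
Projections are contractions, so $e_{F,h}f\to f$ for every $f\in\mathcal V_F$.

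Now let $f\perp\mathcal V_F$, and let $\nu$ be a finite combination of point masses on $F\cap L_h$. Then $\langle f,\nu\rangle=0$, and Lemma 3.1(ii) and (iii) give
$$|\langle f,M_h\nu\rangle|=|\langle M_hf-f,\nu\rangle|\le K\,\|M_hf-f\|\,\|M_h\nu\| .$$
The vectors $M_h\nu$ are dense in the range of $e_{F,h}$. Therefore $\|e_{F,h}f\|\le K\|M_hf-f\|\to0$. $\square$

**Proof of Lemma 5.1**

An element of every $\mathcal V_{F_\epsilon}$ is supported in $\bigcap_{\epsilon>0}F_\epsilon=F_0$.

Conversely, let $f\in\mathcal N^2_{F_0}$ and $\epsilon>0$. Let $f_\lambda$ be the dilation of $f$ about the center of $\Lambda$ by a factor $\lambda\in(1,1+\epsilon)$. This dilation moves each point of $c$ by at most $\lambda-1<\epsilon$, and it moves $\mathbb R^2\setminus\Lambda$ to distance $(\lambda-1)/2$ from $\Lambda$. So the support of $f_\lambda$ is at positive distance from $\Lambda_\epsilon$.

By Fact B.1(ii), $f_\lambda$ is a limit of test functions $\psi$ supported in $F_\epsilon$. By Lemma 3.1(i), each such $\psi$ is the limit of its sums $\psi_h\in\mathcal V_{F_\epsilon}$. Thus $f_\lambda\in\mathcal V_{F_\epsilon}$. Letting $\lambda\downarrow1$ and using Fact B.1(i), we get $f\in\mathcal V_{F_\epsilon}$. $\square$

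**Proof of Theorem 5.1**

For $\epsilon>0$, the closed set $F_\epsilon$ is a union of closed discs and half-planes, so it is the closure of its interior. Since $M_hg_h\to g$, Lemma 4.1 gives the first limit in
$$(1-e_{F_\epsilon,h})M_hg_h\ \xrightarrow[h\downarrow0]{}\ (1-v_{F_\epsilon})g\ \xrightarrow[\epsilon\downarrow0]{}\ (1-e_{F_0})g .$$
The second follows from Fact B.2, because the spaces $\mathcal V_{F_\epsilon}$ decrease to $\mathcal N^2_{F_0}$ by Lemma 5.1. Apply the isometry $\phi$ and use (1). $\square$

**Proof of Theorem 6.1**

Since $rh\to\infty$ and $f$ has compact support, for small $h$ we have $X_h(f_{r,x})=h^2r^2f(0)X_h(x)$ at every $x\in\Lambda\cap L_h$. The common nonzero factor does not affect the comparison. We may therefore replace the summand of a bond $b=\{x,y\}$ by $D_b^2$, where $D_b=X_h(x)-X_h(y)$. Let $t>0$.

If $b$ is non-crossing, Lemma 3.1 gives $ED_b^2=\|M_h(\delta_x-\delta_y)\|^2\le Ch$. As $D_b$ is centered Gaussian, $ED_b^6\le Ch^3$. There are at most $2h^{-2}$ bonds, so
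$$P\big(D_b^2>t\text{ for some non-crossing }b\big)\le Ch\,t^{-3}. \tag{A.2}$$

If $b$ is crossing, independence gives $ED_b^2=2\|M_h\delta_0\|^2$, which tends to $2\|\delta_0\|^2>0$. The density of $D_b$ is thus bounded uniformly for small $h$, and $P(D_b^2\le2t)\le C\sqrt t$. If the average of $D_b^2$ over $B_h$ is at most $t$, then at least half of its terms are at most $2t$. Markov's inequality for the number of such terms gives
$$P\Big(\frac1{|B_h|}\sum_{b\in B_h}D_b^2\le t\Big)\le 2C\sqrt t. \tag{A.3}$$

Outside the events in (A.2) and (A.3), the average over $B_h$ exceeds $t$ and every competing average is at most $t$. With $t=h^{1/4}$, both bounds tend to zero. $\square$

## Appendix B: Distributions and Projections

**Fact B.1** *Let $f\in\mathcal N^2$.*

(i) *For any center $z$, the dilations $f_\lambda(x)=f(z+(x-z)/\lambda)$ converge to $f$ in $\mathcal N^2$ as $\lambda\downarrow1$.*

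(ii) *If the support of $f$ is at positive distance from an open set $U$, then $f$ is a limit in $\mathcal N^2$ of test functions supported in $\mathbb R^2\setminus U$.*

**Proof** The space $L^2(\mathbb R^2)$ is dense in $\mathcal N^2$, and $\|\cdot\|\le a^{-2}\|\cdot\|_{L^2}$. Part (i) holds on $L^2$ and extends by density, since a change of variables gives $\|f_\lambda\|\le\lambda^3\|f\|$ for $\lambda\ge1$.

For (ii), convolve $f$ with a smooth mollifier of radius $s$. The result is smooth, square integrable, and supported outside $U$ for small $s$. It tends to $f$ as $s\downarrow0$, by dominated convergence on the Fourier side. Its products with smooth cutoffs increasing to $1$ are test functions that converge to it in $L^2$, hence in $\mathcal N^2$. $\square$

**Fact B.2** *If closed subspaces $H_\epsilon$ of a Hilbert space decrease to $H_0$ as $\epsilon\downarrow0$, their orthogonal projections satisfy $P_\epsilon\to P_0$ strongly.*

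**Proof** For $\epsilon'<\epsilon$ we have $\|P_\epsilon g-P_{\epsilon'}g\|^2=\|P_\epsilon g\|^2-\|P_{\epsilon'}g\|^2$. The norms are monotone, so $P_\epsilon g$ has a limit $w$. This limit lies in every $H_\epsilon$, and $g-w=\lim(g-P_\epsilon g)$ is orthogonal to $H_0$. Hence $w=P_0g$. $\square$
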